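# On the Limits of Well-Posedness in a Parametric Spectral Estimation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric spectral estimation problem of Ferrante, Pavon and Zorzi is known to be well-posed for scalar priors. For continuous positive definite priors and complex data, we determine exactly how far this extends in two directions. For each filter bank, we find all priors that remain well-posed after multiplication by any scalar density. In covariance extension with at least one lag, these are just the scalar densities times a constant matrix. We also show that a trace inequality describes the largest convex class of priors that contains the scalar ones and is well-posed for every filter bank.

## 1. Introduction

This paper concerns spectral estimation under a state-covariance constraint, in the setting of Byrnes et al. (2000) and Georgiou and Lindquist (2003). The spectrum of a stationary $\mathbb C^m$-valued signal $y$ is estimated in three steps.

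**Step 1.** Pass $y$ through a *filter bank* $x(t+1)=Ax(t)+By(t)$. Here $A\in\mathbb C^{n\times n}$ is Schur stable, $B\in\mathbb C^{n\times m}$ has rank $m$, and $(A,B)$ is reachable. We work in the delay variable $w=z^{-1}$ and put
$$G(w)=(I-wA)^{-1}B .$$
This is the usual transfer function multiplied by $z$, a factor that has no effect on the problem.

**Step 2.** Obtain the steady-state covariance $\Sigma>0$ of $x$.

**Step 3.** Choose a *prior* $\Psi$, meaning a continuous function from the unit circle $\mathbb T$ to the $m\times m$ positive definite matrices. Then find a normalized minimum-phase function $W=CG$ such that
$$\int GW^{-1}\Psi W^{-*}G^*=\Sigma. \tag{1}$$

Integrals are over $\mathbb T$ against normalized Lebesgue measure unless another measure is shown. A *scalar density* is a positive continuous function $\psi$, and a *scalar prior* is one of the form $\psi I$. The choice $G=[w^pI,\dots,wI,I]^\top$ gives *covariance extension of order $p$*.

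Problem (1) was posed by Ferrante et al. (2010). They proved unique solvability for scalar priors, and solvability for priors $\psi M$ with $M$ constant. Zhu and Baggio (2017) proved solvability for every prior. Zhu (2017) established well-posedness for scalar priors, and Zhu (2018a) added continuity with respect to $\psi$. For matrix priors, Zhu (2017, Section 4) obtained well-posedness under the condition
$$\operatorname{tr}\int F^*\Psi F=\operatorname{tr}\int F\Psi F^* , \tag{2}$$
imposed for all admissible variations $F=\delta W\,W^{-1}$. Zhu (2018b) found a numerical counterexample to uniqueness for a different parametrization, due to Georgiou (2006), and reported that no singular Jacobian had been detected for (1).

We ask how much the class of scalar priors can be enlarged without losing well-posedness. This class is closed under multiplication by scalar densities, and it is convex. For each of these two properties we find the largest enlargement that retains it.

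* *Multiplication* (Theorem 7). Fix a filter bank, and let $k$ be the largest index $j$ with $ABe_j\notin\operatorname{im}B$. The problem is well-posed for all the priors $\psi\Psi$ if and only if the leading $k\times k$ block of $\Psi$ is a scalar density times a constant matrix. In particular, when $k\ge2$, uniqueness fails for diagonal priors whose pointwise condition number is arbitrarily close to one.

* *Convexity* (Theorem 11). The problem is well-posed for all the priors $\Psi+\psi I$ and all filter banks if and only if
$$\operatorname{tr}\int (F^*\Psi F-F\Psi F^*)\le \operatorname{tr}\int (F+F^*)\Psi(F+F^*) \tag{3}$$
for every matrix polynomial $F$ such that $F(0)$ is lower triangular with real diagonal. Thus the equality (2) can be relaxed to the inequality (3). No weaker convex condition suffices for all filter banks.

In both theorems, failure means at least three solutions for a nonempty open set of covariances. We also show that for $k=m$ the original condition (2) admits only scalar priors.

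Section 2 expresses the Jacobian as a bilinear form. Section 3 reduces the search for a negative determinant to a filter bank with a single pole. The two theorems are proved in Sections 4 and 5.

## 2. The parametric problem and the sign of its Jacobian

Let $\Gamma(\Phi)=\int G\Phi G^*$ for continuous Hermitian $\Phi$. Define the convex open subsets of $\operatorname{im}\Gamma$
$$\mathscr L=\{\Lambda\in\operatorname{im}\Gamma: G^*\Lambda G>0\text{ on }\mathbb T\},\qquad \operatorname{im}_+\Gamma=\{\Sigma\in\operatorname{im}\Gamma:\Sigma>0\}.$$

Write $\mathfrak n$ for the real space of lower triangular matrices with real diagonal. Every square matrix is uniquely the sum of an element of $\mathfrak n$ and a skew-Hermitian matrix. Conjugating by a Cholesky factor of $M$ gives
$$N\in\mathfrak n,\quad M>0,\quad NM+MN^*=0\quad\Longrightarrow\quad N=0. \tag{4}$$

Let $\mathscr C_+$ consist of those $C\in\mathbb C^{m\times n}$ for which $W=CG$ is invertible on $|w|\le1$ and $W(0)=CB$ is lower triangular with positive diagonal. It is open in $\{C:CB\in\mathfrak n\}$. We use three known facts.

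**(F1)** The factorization $G^*\Lambda G=W^*W$ defines a diffeomorphism $\mathscr L\to\mathscr C_+$ (Zhu, 2017, Section 3, strengthening Avventi, 2011). Its inverse is a quadratic polynomial map, so it is real analytic.

Problem (1) therefore asks for preimages under the real analytic map
$$\omega_\Psi:\mathscr L\to\operatorname{im}_+\Gamma,\qquad \Lambda\mapsto\int GW^{-1}\Psi W^{-*}G^*.$$

**(F2)** The map $\omega_\Psi$ is proper, surjective, and properly homotopic to $\omega_I$ (Ferrante et al., 2010, Theorem 11.4.1; Zhu and Baggio, 2017, Lemma 2 and Theorem 1).

**(F3)** A proper $C^1$ map between convex open subsets of $\mathbb R^d$ with everywhere nonsingular Jacobian is a diffeomorphism (Hadamard's theorem; see Gordon, 1972).

For a given filter bank, we call $\Psi$ *well-posed* if $\omega_\Psi$ is a homeomorphism. By (F2), this is equivalent to injectivity. We call $\Psi$ *ambiguous* if every $\Sigma$ in some nonempty open subset of $\operatorname{im}_+\Gamma$ has at least three preimages.

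**Remark 1.** Different parameters give different spectra. Write $\Psi=\Theta\Theta^*$ with $\Theta$ outer and $\Theta(0)$ lower triangular with positive diagonal. Then $W^{-1}\Theta$ is the unique outer factor of $W^{-1}\Psi W^{-*}$ with this normalization, so the spectrum determines $W$.

Let $\mathcal N$ be the real Hilbert space of $m\times m$ functions $F$ in the Hardy space $H^2$ with $F(0)\in\mathfrak n$, normed by $\|F\|^2=\operatorname{tr}\int FF^*$. On this space,
$$\|F+F^*\|^2=2\|F\|^2+2\operatorname{tr}F(0)^2\ge2\|F\|^2. \tag{5}$$
For a space $K$ of row functions, let $\mathcal N(K)$ consist of the $F\in\mathcal N$ with rows in $K$. For $C\in\mathscr C_+$ put
$$K_C=\{v^*GW^{-1}:v\in\mathbb C^n\}.$$
This space contains the constant rows, because $CGW^{-1}=I$. Finally, define the real bilinear form
$$b_\Psi(E,F)=\tfrac12\operatorname{tr}\int(E+E^*)(F\Psi+\Psi F^*)
=\operatorname{Re}\operatorname{tr}\int F\Psi E^*+\operatorname{Re}\operatorname{tr}\int EF\Psi . \tag{6}$$
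It need not be symmetric. The sign of its determinant on a finite-dimensional subspace is independent of the basis.

**Lemma 2.** *At each $\Lambda\in\mathscr L$, the map $\delta\Lambda\mapsto F=\delta W\,W^{-1}$ is an isomorphism of $\operatorname{im}\Gamma$ onto $\mathcal N(K_C)$. If $E$ corresponds to $\delta\Lambda'$, then*
$$F+F^*=W^{-*}G^*\delta\Lambda\,GW^{-1},\qquad -\langle\delta\Lambda',D\omega_\Psi(\Lambda)\delta\Lambda\rangle=2b_\Psi(E,F). \tag{7}$$

*Proof.* By (F1), $\delta\Lambda\mapsto\delta C$ is an isomorphism onto $\{V:VB\in\mathfrak n\}$. The map $V\mapsto VGW^{-1}$ is injective by reachability. Also, $VB(CB)^{-1}\in\mathfrak n$ exactly when $VB\in\mathfrak n$. This proves the first assertion.

Differentiating $G^*\Lambda G=W^*W$ gives the first identity. The second follows from it and from
$$\delta(W^{-1}\Psi W^{-*})=-W^{-1}(F\Psi+\Psi F^*)W^{-*}.\qquad\square$$

Zhu (2018b) used a change of sign of the Jacobian determinant to locate a critical point. Combined with degree theory, the sign gives more.

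**Lemma 3.** *If $b_\Psi$ has negative determinant on some $\mathcal N(K_C)$, then $\Psi$ is ambiguous.*

*Proof.* By (5), $b_I$ is symmetric and positive definite. So $\omega_I$ is a diffeomorphism with $\det(-D\omega_I)>0$. By (F2) and the homotopy invariance of the degree, the signs of $\det(-D\omega_\Psi)$ over the preimage of any regular value sum to $1$.

The open set where this determinant is negative is nonempty and has open image. By Sard's theorem that image contains a regular value. This value has a preimage of negative sign, and hence at least two of positive sign. By the inverse function theorem, all three persist for nearby values. $\square$

## 3. A reduction to a single pole

Define the *index* of the filter bank by
$$k=\max\{j:ABe_j\notin\operatorname{im}B\},$$
with $k=0$ if there is no such $j$. We have $k=m$ for covariance extension of any order $p\ge1$, and for generic filter banks with $n>m$.

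Suppose $k\ge1$. Call $u\in\mathbb C^m$ *admissible* if $u_k\ne0$ and $u_j=0$ for $j>k$. For $|a|<1$ let
$$K_{u,a}=\mathbb C^{1\times m}+\mathbb C\,\frac{w}{1-aw}\,u^*.$$

**Lemma 4.** *Let $u$ be admissible and $|a|<1$. Then $K_{u,a}\subset K_C$ for some $C\in\mathscr C_+$. If $b_\Psi$ has negative determinant on $\mathcal N(K_{u,a})$, then $\Psi$ is ambiguous.*

*Proof.* We place one pole at the prescribed position and send the others to the unit circle.

By the Brunovský form (Brunovský, 1970), there are a feedback $Z$ with $A+BZ$ nilpotent, integers $p_i\ge0$, and an invertible matrix $T$ with rows $\ell_1,\dots,\ell_m$, such that $\tilde G=(I-w(A+BZ))^{-1}B$ satisfies
$$\{v^*\tilde G:v\in\mathbb C^n\}=\Big\{\sum_i\pi_i(w)\ell_i:\ \pi_i\text{ a polynomial of degree}\le p_i\Big\}. \tag{8}$$
We have $G=\tilde G\,(I-wZG)$. The last factor equals $I$ at $0$ and has determinant $1/\det(I-wA)$. Replacing $A$ by $A+BZ$ therefore changes neither $\mathscr C_+$ nor the spaces $K_C$, and it does not change $k$. So we may assume $G=\tilde G$.

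Now $ABx\in\operatorname{im}B$ if and only if $v^*ABx=0$ whenever $v^*B=0$. By (8), this means that $\ell_ix=0$ whenever $p_i\ge1$. After reordering and rescaling the rows of $T$, we may thus assume that $p_1\ge1$, that $\ell_1e_k=u^*e_k$, and that $\ell_1e_j=0$ for $j>k$. The matrix
$$L=I+\frac{e_k(\ell_1-u^*)}{u^*e_k}$$
is lower triangular with unit diagonal, and $u^*L=\ell_1$.

For $0<\rho<1$ put
$$W_\rho=LT^{-1}\operatorname{diag}(d_1,\dots,d_m)\,T,$$
where $d_1=(1-aw)(1-\rho w)^{p_1-1}$ and $d_i=(1-\rho w)^{p_i}$ for $i\ge2$. By (8), $W_\rho=C_\rho G$ with $C_\rho\in\mathscr C_+$, and
$$K_{C_\rho}=\Big\{\sum_i g_i\,\ell_iL^{-1}:\ d_ig_i\text{ is a polynomial of degree}\le p_i\Big\}. \tag{9}$$
This space contains $K_{u,a}$, which proves the first assertion.

The first term on the right of (6) is an inner product on $\mathcal N$, equivalent to the original one. Let $\mathcal E_\rho$ be the orthogonal complement of $\mathcal N(K_{u,a})$ in $\mathcal N(K_{C_\rho})$ for this inner product. Its dimension does not depend on $\rho$.

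We claim that unit vectors of $\mathcal E_\rho$ tend weakly to zero as $\rho\to1$. Let $F\in\mathcal N$ be a weak limit point. Weak convergence implies convergence of the Taylor coefficients, so the rows of $F$ have the form (9) with $\rho=1$. An $H^2$ function has no pole at $w=1$, and hence $F\in\mathcal N(K_{u,a})$. But $F$ is also orthogonal to this space, so $F=0$.

The second term on the right of (6) is a compact form, as in Hartman (1958). Indeed, it involves only finitely many Taylor coefficients when $\Psi$ is a trigonometric polynomial, and every prior is a uniform limit of such polynomials. It therefore tends to zero when one argument tends weakly to zero and the other stays bounded.

Consequently, in orthonormal bases adapted to $\mathcal N(K_{u,a})\oplus\mathcal E_\rho$, the matrix of $b_\Psi$ converges to $\operatorname{diag}\big(b_\Psi|_{\mathcal N(K_{u,a})},I\big)$. Its determinant is negative for $\rho$ close to $1$, and Lemma 3 applies. $\square$

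The first assertion already identifies the priors covered by (2).

**Proposition 5.** *Let $k=m$. Then (2) holds for all $C\in\mathscr C_+$ and $F\in\mathcal N(K_C)$ if and only if $\Psi$ is a scalar prior.*

*Proof.* Scalar priors clearly satisfy (2). Conversely, fix an admissible unit vector $u$. By Lemma 4, we may substitute $F=w(1-aw)^{-1}cu^*$ in (2), for any unit vector $c$ and any $|a|<1$. With $P_a=\int|1-aw|^{-2}\Psi$, this gives $c^*P_ac=u^*P_au$. So every Poisson integral of $\Psi$ is a multiple of $I$, and hence so is every value of $\Psi$. $\square$

## 4. Scalar multiples of a prior

Write $P^{[k]}$ for the leading $k\times k$ block of a matrix $P$. We first need an algebraic lemma.

**Lemma 6.** *Let $P_1,P_2>0$ have nonproportional blocks $P_1^{[k]}$ and $P_2^{[k]}$, and let $\tau\in\mathbb C\setminus\mathbb R$. Then there is an admissible $u$ for which the following real linear system in $(S,c)\in\mathbb C^{m\times m}\times\mathbb C^m$ has only the zero solution:*
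$$\begin{gathered}
S+\tau cu^*\in\mathfrak n,\qquad SP_1+P_1S^*=0,\\
\big[(S+cu^*)P_2+P_2(S+cu^*)^*\big]u=0,\qquad \operatorname{Re}u^*c=0.
\end{gathered} \tag{10}$$

*Proof.* Having only the zero solution is an open condition on $u$. So it suffices to find a suitable $u$ in $V=\operatorname{span}(e_1,\dots,e_k)$.

Write $P_1=LL^*$ with $L$ lower triangular. The substitution
$$(S,c,u,P_j)\mapsto(L^{-1}SL,\ L^{-1}c,\ L^*u,\ L^{-1}P_jL^{-*})$$
preserves (10), the space $V$, and the hypothesis. After also rescaling $P_2$, we may assume
$$P_1=I,\qquad P_2=I+\Delta,\qquad \Delta_{11}=0,\qquad \Delta^{[k]}\ne0 .$$

The first two conditions in (10) now say that $S$ is the skew-Hermitian matrix with
$$S_{jj}=-i\operatorname{Im}(\tau c_j\bar u_j),\qquad S_{lj}=\bar\tau\,\bar c_j\,u_l\quad(l>j). \tag{11}$$
The third reads
$$Y(c):=(S\Delta-\Delta S)u+(u^*P_2u)\,c+(c^*u)\,P_2u=0 .$$
Since $u^*Y(c)$ is real, $Y$ has real rank at most $2m-1$ for $u\neq0$. At $u=e_1$ the components of $Y(c)$ are
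$$2\operatorname{Re}c_1\qquad\text{and}\qquad c_j+\big(\bar c_1+i\operatorname{Im}(\tau c_1)\big)\Delta_{j1}\quad(j\ge2).$$
So the rank at $u=e_1$ is exactly $2m-1$.

Take $u=e_1+\varepsilon v$, with $v\in V$ orthogonal to $e_1$ and $\varepsilon$ real and small. The kernel of $Y$ is then a line. It is spanned by a vector $c$ that depends smoothly on $\varepsilon$, with $c_1=i+O(\varepsilon)$. It remains to arrange that $\operatorname{Re}u^*c\ne0$ for this $c$.

Write $S_{11}=i\gamma$, so that $\gamma=-\operatorname{Re}\tau+O(\varepsilon)$, and put $y=Su-i\gamma u$. By (11), all other entries of $S$ are $O(\varepsilon)$, and $S_{l1}=-i\bar\tau\varepsilon v_l+O(\varepsilon^2)$ for $l\ge2$. Also $S_{lj}=0$ for $l>k\ge j$. Therefore
$$y\in V,\qquad y=-\varepsilon(\operatorname{Im}\tau)\,v+O(\varepsilon^2).$$
The equation $u^*Y(c)=0$ gives
$$(u^*P_2u)\operatorname{Re}u^*c=\operatorname{Re}(Su)^*\Delta u=\operatorname{Re}\,y^*(\Delta e_1+\varepsilon\Delta v). \tag{12}$$

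If $\Delta e_1$ is not orthogonal to $V$, choose $v$ with $\operatorname{Re}v^*\Delta e_1\ne0$. Then (12) has a nonzero term of order $\varepsilon$.

If $\Delta e_1\perp V$, then (12) equals $-\varepsilon^2(\operatorname{Im}\tau)\,v^*\Delta v+O(\varepsilon^3)$. Since $\Delta^{[k]}\ne0$, we can choose $v$ with $v^*\Delta v\ne0$.

In either case $\operatorname{Re}u^*c\neq0$ for small $\varepsilon\ne0$. $\square$

**Theorem 7.** *Fix a filter bank of index $k$ and a prior $\Psi$.*

*(i) Suppose $\Psi^{[k]}=\phi M$ for a scalar density $\phi$ and a constant matrix $M$, a condition that is void for $k\le1$. Then $\omega_{\psi\Psi}$ is a diffeomorphism for every scalar density $\psi$.*

*(ii) Otherwise, $\psi\Psi$ is ambiguous for some scalar density $\psi$. One can take $\psi$ to be a positive combination of three Poisson kernels.*

For $k=m$, part (i) is a small variation on the known scalar case. The main content is part (ii).

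*Proof of (i).* The prior $\psi\Psi$ satisfies the same hypothesis, so we take $\psi=1$. By Lemma 2, (F2) and (F3), it suffices to show that $b_\Psi$ is nondegenerate on each $\mathcal N(K_C)$.

For $j>k$ write $ABe_j=Bx_j$. Then $G(w)(e_j-wx_j)=Be_j$, and so $GW^{-1}CBe_j=Be_j$. The vectors $CBe_j$ with $j>k$ span the same space as $e_{k+1},\dots,e_m$. Hence the last $m-k$ entries of every element of $K_C$ are constant. It follows that $K_C=K'\oplus\mathbb C^{1\times(m-k)}$ for some space $K'$, and every $F\in\mathcal N(K_C)$ has the block form
$$F=\begin{bmatrix}F_{11}&0\\F_{21}&F_{22}\end{bmatrix},\qquad F_{22}\in\mathfrak n\text{ constant}.$$

Suppose $b_\Psi(E,F)=0$ for all $E\in\mathcal N(K_C)$, and put $U=F\Psi+\Psi F^*$. Then $b_\Psi(E,F)=\operatorname{Re}\operatorname{tr}\int EU$. Adding a skew-Hermitian constant to $E$ does not change this number, so it vanishes for every $E$ with rows in $K_C$. By complex linearity,
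$$\int fU=0\qquad\text{for all }f\in K_C. \tag{13}$$

In particular $\int F_{11}U_{11}=0$, where $U_{11}=\phi\,(F_{11}M+MF_{11}^*)$. Therefore
$$0=2\operatorname{Re}\operatorname{tr}\Big(M^{-1}\!\int F_{11}U_{11}\Big)=\int\phi^{-1}\operatorname{tr}(M^{-1}U_{11}M^{-1}U_{11}),$$
and $U_{11}=0$. The analytic function $F_{11}M$ is then skew-Hermitian on $\mathbb T$, hence constant. By (4), $F_{11}=0$.

Give row functions the inner product $\int f\Psi g^*$. By (13), the rows of $[F_{21}\ F_{22}]$ are now orthogonal to $K'\oplus0$. Let $Q$ be obtained from $[0\ I]$ by subtracting from each row its projection onto $K'\oplus0$. Then $[F_{21}\ F_{22}]=F_{22}Q$. The last diagonal block of the equation $\int U=0$ becomes
$$F_{22}R+RF_{22}^*=0,\qquad R=\int Q\Psi Q^*>0 .$$
By (4), $F_{22}=0$, and so $F=0$.

*Proof of (ii).* Choose $\zeta_1,\zeta_2\in\mathbb T$ at which the values of $\Psi^{[k]}$ are not proportional, and a third point $\zeta_\infty\in\mathbb T$. Let $t(w)$ be the Möbius map sending $\zeta_1,\zeta_2,\zeta_\infty$ to $0,1,\infty$. It maps $\mathbb T$ onto the extended real line, so $\tau=t(0)$ is not real. Take $u$ from Lemma 6 with $P_j=\Psi(\zeta_j)$.

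*Step 1: a determinant that extends to $|a|=1$.* For $0<|a|\le1$ put $g_a=(1+aw)/(1-aw)$, and consider the two families
$$\begin{aligned}
F&=F_0+(g_a-1)c'u^*, && F_0\in\mathfrak n,\ c'\in\mathbb C^m,\\
X&=X_0+g_a\,du^*+\bar g_a\,ud^*+\frac{\sigma\,uu^*}{|1-aw|^2}, && X_0=X_0^*,\ \operatorname{Re}u^*d=0,\ \sigma\in\mathbb R .
\end{aligned}$$
Both parameter spaces have real dimension $m^2+2m$; fix a basis in each. For a positive measure $\mu$, let $\mathcal D(a,\mu)$ be the determinant of the pairing
$$\int\operatorname{tr}(XU)\,d\mu,\qquad U=F\Psi+\Psi F^*.$$

When $|a|<1$, the first family is $\mathcal N(K_{u,a})$. The second is then $\{E+E^*:E\in\mathcal N(K_{u,a})\}$, because $\operatorname{Re}g_a=(1-|a|^2)/|1-aw|^2$ on $\mathbb T$. So if $\mu$ has density $\psi$, then $\mathcal D(a,\mu)$ is the determinant of $b_{\psi\Psi}$ on $\mathcal N(K_{u,a})$, multiplied by a nonzero factor independent of $\psi$.

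It is enough to find two positive measures $\mu^\pm$, each supported on three points of $\mathbb T\setminus\{\zeta_\infty\}$, such that $\mathcal D(\bar\zeta_\infty,\mu^\pm)$ have opposite signs. Indeed, the signs persist when $a$ is moved slightly into the disc. With that $a$ fixed, all integrands are continuous on $\mathbb T$, so the signs also persist when the atoms are replaced by sufficiently concentrated Poisson kernels. One of the two resulting densities $\psi$ gives $b_{\psi\Psi}$ a negative determinant, and Lemma 4 completes the proof.

*Step 2: the determinant at $a=\bar\zeta_\infty$.* Here $g_a=i(\alpha t+\beta)$ with real $\alpha\ne0$ and $\beta$. Also $|1-aw|^{-2}=|1+g_a|^2/4$ is a polynomial of degree two in $t$. After invertible linear changes of parameters, the families become
$$\begin{aligned}
F&=S+t\,cu^*, && S+\tau cu^*\in\mathfrak n,\\
X&=X_0+t\,(yu^*+uy^*)+\sigma\,t(t-1)\,uu^*, && y\in\mathcal U:=\{y:u^*y\in\mathbb R\}.
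\end{aligned}$$
Since $U$ is Hermitian, $Uu\in\mathcal U$. Thus $\mathcal D(\bar\zeta_\infty,\mu)$ is a fixed nonzero multiple of the determinant of
$$J_\mu:F\mapsto\Big(\int U\,d\mu,\ \int t\,Uu\,d\mu,\ \int t(t-1)\,u^*Uu\,d\mu\Big).$$
The three components lie in the Hermitian matrices, in $\mathcal U$, and in $\mathbb R$, respectively.

*Step 3: the change of sign.* Choose $\zeta_3\in\mathbb T\setminus\{\zeta_\infty\}$ with $t_3=t(\zeta_3)\notin[0,1]$, and put
$$\mu=\delta_{\zeta_1}+\eta\,\delta_{\zeta_2}+\eta^2\delta_{\zeta_3}.$$
Divide the second component of $J_\mu$ by $\eta$, and the third by $\eta^2t_3(t_3-1)|t_3|$. Both divisors are positive. As $\eta\downarrow0$, the rescaled map converges to
$$F\mapsto\big(U(\zeta_1),\ U(\zeta_2)u,\ |t_3|^{-1}u^*U(\zeta_3)u\big).$$
As $t_3\to\pm\infty$, this in turn converges to
$$F\mapsto\big(U(\zeta_1),\ U(\zeta_2)u,\ \pm2\,(u^*\Psi(\zeta_\infty)u)\operatorname{Re}u^*c\big).$$
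By Lemma 6 these two maps are invertible, and their determinants have opposite signs. Choosing $t_3$ large of either sign, and then $\eta$ small, gives the required measures $\mu^\pm$. $\square$

Hence the theorem for scalar priors tolerates no fixed relative error.

**Corollary 8.** *Fix a filter bank with $k\ge2$, for instance covariance extension with $m\ge2$ and $p\ge1$. For every $\delta>0$ there are a scalar density $\psi$ and an ambiguous rational diagonal prior $\Psi$ with*
$$\psi I\le\Psi\le(1+\delta)\,\psi I .$$

*Proof.* Apply Theorem 7(ii) to $\operatorname{diag}\big(1+\tfrac\delta2(1+\operatorname{Re}w),1,\dots,1\big)$. $\square$

## 5. The largest convex class of priors

Let $\mathscr M$ be the set of priors satisfying (3). The right side of (3) minus its left side equals $2b_\Psi(F,F)$. Since polynomials are dense in $\mathcal N$,
$$\mathscr M=\{\Psi:\ b_\Psi(F,F)\ge0\text{ for all }F\in\mathcal N\}.$$
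This is a convex cone, and it contains every scalar prior.

By (5), the map $F\mapsto F+F^*$ is an isomorphism of $\mathcal N$ onto the Hermitian-valued $L^2$ functions. So
$$\beta_\Psi(E+E^*,F+F^*):=b_\Psi(E,F)$$
defines a bounded bilinear form on these functions. Adding a scalar prior has a simple effect on it:
$$\beta_{\Psi+\psi I}(X,Y)=\beta_\Psi(X,Y)+\tfrac12\int\psi\operatorname{tr}(XY). \tag{14}$$

One negative value $\beta_\Psi(X,X)$ does not by itself produce a negative determinant. We shall use the last term of (14) to penalize every direction but one. Two lemmas prepare for this, the first of which is standard.

**Lemma 9.** *Let $b$ be a bilinear form on a finite-dimensional real space, and let $P$ be a symmetric positive semidefinite form. If $b$ has negative determinant on $\ker P$, then $b+\lambda P$ has negative determinant for all large $\lambda$.*

*Proof.* Let $E$ be a complement of $\ker P$. In an adapted basis,
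$$\det(b+\lambda P)=\lambda^{\dim E}\big(\det b|_{\ker P}\,\det P|_E+o(1)\big).\qquad\square$$

Let $\mathcal T_r$ denote the Hermitian $m\times m$ trigonometric polynomials of degree at most $r$.

**Lemma 10.** *If $\Psi\notin\mathscr M$, there are $r\ge1$, a function $H\in\mathcal T_r$ with $\beta_\Psi(H,H)<0$, distinct points $\zeta_1,\dots,\zeta_N\in\mathbb T$, and unit vectors $v_1,\dots,v_N$ such that*
$$\{X\in\mathcal T_r:\ v_j^*X(\zeta_j)v_j=0\text{ for all }j\}=\mathbb RH. \tag{15}$$

*Proof.* Since $\Psi$ is not scalar, $m\ge2$. The set $\{X:\beta_\Psi(X,X)<0\}$ is nonempty and open in $L^2$, so it contains a continuous function. After a modification on a short arc, this function is indefinite at some point. Uniform approximation then gives $H\in\mathcal T_r$, for some $r\geq1$, that lies in the same set and is indefinite on an arc $J$.

Perturb the entry $H_{11}$ so that it has degree exactly $r$. Then add a small real constant to $H_{22}$ so that the polynomials $w^rH_{11}$ and $w^rH_{22}$ are coprime.

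We use the classical fact that a Hermitian form $X_0$ which vanishes on the null cone of an indefinite form $H_0$ is a real multiple of $H_0$. To see this, take $H_0=\operatorname{diag}(h_l)$ and consider null vectors $v$ with no zero coordinate. Varying their phases shows that $X_0$ is diagonal. The vectors $(|v_l|^2)_l$ fill a nonempty relatively open subset of the hyperplane $\sum_l h_lx_l=0$. So the diagonal of $X_0$ is proportional to $(h_l)$.

Suppose now that $X\in\mathcal T_r$ vanishes on the null cone of $H(\zeta)$ for infinitely many $\zeta\in J$. Then $H_{11}X=X_{11}H$ at these points, and hence identically. The $(2,2)$ entry of this identity shows that $w^rH_{11}$ divides $w^rX_{11}$. The former has degree $2r$, so $X_{11}\in\mathbb RH_{11}$, and thus $X\in\mathbb RH$.

We can therefore choose the pairs $(\zeta_j,v_j)$ one at a time, always with $v_j^*H(\zeta_j)v_j=0$. As long as the space in (15) contains some $X\notin\mathbb RH$, there is a pair at a new point of $J$ that excludes $X$. The dimension drops each time, so the process terminates. $\square$

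**Theorem 11.** *Let $\Psi$ be a prior.*

*(i) If $\Psi\in\mathscr M$, then $\Psi$ and all the priors $\Psi+\psi I$, with $\psi$ a scalar density, are well-posed for every filter bank.*

*(ii) If $\Psi\notin\mathscr M$, there are an order $p$ and a rational scalar density $\psi$ such that $\Psi+\psi I$ is ambiguous for covariance extension of order $p$.*

*Proof of (i).* Since $\Psi+\psi I\in\mathscr M$, it suffices to treat $\Psi$. By (7), the map $-\omega_\Psi$ is monotone on the convex open set $\mathscr L$. Following Minty (1962), we obtain
$$\omega_\Psi^{-1}(\Sigma)=\{\Lambda\in\mathscr L:\ \langle\omega_\Psi(\Lambda')-\Sigma,\Lambda'-\Lambda\rangle\le0\text{ for all }\Lambda'\in\mathscr L\}.$$
The inclusion from left to right is monotonicity. For the reverse inclusion, let $\Lambda'$ approach $\Lambda$ from each direction. In particular, every fibre is convex.

If a fibre contained two points, it would contain the segment joining them. By analyticity it would then contain the entire intersection of $\mathscr L$ with the line through them. This is impossible, because by (F2) the fibre is a compact subset of the open set $\mathscr L$. So $\omega_\Psi$ is injective.

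*Proof of (ii).* *Step 1: isolating the negative direction.* Take the data of Lemma 10. By Lemma 9, for large $\lambda$ and $D_j=\lambda^{1/4}v_jv_j^*$, the form
$$\beta_\Psi(X,Y)+\sum_{j=1}^N\operatorname{tr}\big[D_jX(\zeta_j)D_j\cdot D_jY(\zeta_j)D_j\big] \tag{16}$$
has negative determinant on $\mathcal T_r$. Adding a small multiple of $I$ to each $D_j$, we may assume that $D_j>0$.

*Step 2: replacing the matrix weights by scalar ones.* For small $\varepsilon>0$ define
$$W_j(w)=I-(I-\varepsilon D_j^{-1})\,\bar\zeta_jw,\qquad s_j(w)=|1-\bar\zeta_jw|^2-\varepsilon^2 ,$$
and put $W=W_1\cdots W_N$ and $s=s_1\cdots s_N$. The polynomial $W$ is invertible on the closed disc, and $W(0)=I$. The real trigonometric polynomial $s$ has degree $N$ and has $2N$ distinct zeros $\xi_1,\dots,\xi_{2N}$ on $\mathbb T$.

At each $w\in\mathbb T$, consider the linear map $X\mapsto s_jW_j^{-*}XW_j^{-1}$ on Hermitian matrices. It has three properties.

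* It is bounded uniformly in $w$ and in small $\varepsilon$. Indeed, $W_j(w)$ is normal. Its squared singular values are $(\varepsilon/d)^2+(1-\varepsilon/d)\,|1-\bar\zeta_jw|^2$, where $d$ runs over the eigenvalues of $D_j$.
* For $w\ne\zeta_j$, it tends to the identity as $\varepsilon\to0$.
* For $w=\zeta_j$, it equals $X\mapsto-D_jXD_j$.

The injective map $T_\varepsilon X=s\,W^{-*}XW^{-1}$ is the composition of these $N$ maps. Hence, for $X\in\mathcal T_r$,
$$T_\varepsilon X\to X\ \text{ in }L^2,\qquad (T_\varepsilon X)(\zeta_j)\to-D_jX(\zeta_j)D_j ,$$
where the first limit uses dominated convergence. Define
$$\beta'(X,Y)=\beta_\Psi(X,Y)+\sum_{j=1}^N\operatorname{tr}\big[X(\zeta_j)Y(\zeta_j)\big].$$
Then $\beta'(T_\varepsilon X,T_\varepsilon Y)$ converges to (16). Fix $\varepsilon$ so small that $\beta'$ has negative determinant on $T_\varepsilon\mathcal T_r$.

*Step 3: passing to the full Jacobian.* Take covariance extension of order $p=r+N$. Then $W=CG$ for some $C\in\mathscr C_+$, and (7) gives
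$$\mathcal X:=\{F+F^*:F\in\mathcal N(K_C)\}=W^{-*}\,\mathcal T_p\,W^{-1}.$$
An element of $\mathcal T_p$ vanishes at all the $\xi_l$ exactly when it lies in $s\,\mathcal T_r$. So $T_\varepsilon\mathcal T_r$ is the kernel in $\mathcal X$ of the positive semidefinite form
$$P(X,Y)=\sum_{l=1}^{2N}\operatorname{tr}\big[X(\xi_l)Y(\xi_l)\big].$$
By Lemma 9, $\beta'+\lambda'P$ has negative determinant on $\mathcal X$ for some $\lambda'>0$.

This form is (14) with the density $\psi$ replaced by the measure $2\sum_j\delta_{\zeta_j}+2\lambda'\sum_l\delta_{\xi_l}$. The space $\mathcal X$ is finite-dimensional and consists of continuous functions. So the determinant stays negative when the atoms are replaced by sufficiently concentrated Poisson kernels. Lemma 3 now shows that $\Psi+\psi I$ is ambiguous. $\square$

**Corollary 12.** *Let $\mathscr P$ be a convex set of priors that contains all scalar priors. Its members are well-posed for every filter bank if and only if $\mathscr P\subset\mathscr M$.*

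*Proof.* Sufficiency is Theorem 11(i). If $\Psi\in\mathscr P\setminus\mathscr M$, take $\psi$ from Theorem 11(ii). Then $\frac12(\Psi+\psi I)$ belongs to $\mathscr P$ and is ambiguous for some filter bank. $\square$

The cone $\mathscr M$ is much larger than the class of scalar priors, and for moving-average priors membership is a finite test.

**Proposition 13.** *(i) If $I\le\Psi\le(3+2\sqrt2)I$, then $\Psi\in\mathscr M$.*

*(ii) Let $\Psi=\Theta\Theta^*$, where $\Theta$ is a matrix polynomial of degree $d$ that is invertible on the closed disc. Let $[\,\cdot\,]_d$ denote truncation of a power series after degree $d$. Then $\Psi\in\mathscr M$ if and only if the quadratic form*
$$\big\|[F\Theta]_d\big\|^2+\operatorname{Re}\operatorname{tr}\int F^2\Psi$$
*is nonnegative on the polynomials $F\in\mathcal N$ of degree at most $d$, a space of real dimension $m^2(2d+1)$.*

*Proof.* (i) Write $\Psi=(2+\sqrt2)(I+\Delta)$, where $\Delta$ has operator norm at most $1/\sqrt2$ at every point. With $X=F+F^*$, inequality (5) gives
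$$b_{I+\Delta}(F,F)\ge\tfrac12\|X\|^2-\tfrac1{\sqrt2}\|X\|\,\|F\|\ge0 .$$

(ii) We have $b_\Psi(F,F)=\|F\Theta\|^2+\operatorname{Re}\operatorname{tr}\int F^2\Psi$. The last term and $[F\Theta]_d$ depend only on $[F]_d$. Among functions with a given truncation $[F]_d$, the first term is minimized by $[F\Theta]_d\,\Theta^{-1}$, with minimum $\|[F\Theta]_d\|^2$. $\square$

**Example 14.** For $0<\rho<1$ consider the priors
$$\Psi_\rho=\begin{bmatrix}1&\rho w\\ \rho\bar w&1\end{bmatrix},\qquad M_\rho=\begin{bmatrix}1&\rho\\ \rho&1\end{bmatrix}.$$
Write $F=\begin{bmatrix}f&g\\h&e\end{bmatrix}\in\mathcal N$, with subscripts denoting Taylor coefficients. Then $g_0=0$, and $f_0,e_0$ are real. For the first prior,
$$\begin{aligned}
b_{\Psi_\rho}(F,F)={}&\|g+\rho wf\|^2+\|e+\rho wh\|^2+(1-\rho^2)\big(\|f\|^2+\|h\|^2\big)\\
&+f_0^2+e_0^2+\rho(f_0+e_0)\operatorname{Re}g_1\\
\ge{}&2f_0^2+2e_0^2+|g_1|^2+\rho(3f_0+e_0)\operatorname{Re}g_1 ,
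\end{aligned}$$
with equality when all other coefficients vanish. The last form is nonnegative exactly when $10\rho^2\le8$. For the second prior,
$$b_{M_\rho}(F,F)\ge2f_0^2+2e_0^2+|h_0|^2+\rho(f_0+3e_0)\operatorname{Re}h_0 ,$$
with equality for constant $F$. Hence each of the two priors lies in $\mathscr M$ if and only if $\rho\le2/\sqrt5$.

For $\rho\le2/\sqrt5$, the prior $\Psi_\rho$ is therefore well-posed for every filter bank, although it is not of the form $\psi M$. By Theorem 7, some scalar multiple of it is nevertheless ambiguous for covariance extension of order one.

For $\rho>2/\sqrt5$, Theorem 11 gives a density $\psi$ such that $M_\rho+\psi I$ is ambiguous for some filter bank. Each of the two summands is well-posed for every filter bank, by Theorem 7(i).

## 6. Conclusion

We have found two exact limits of the well-posedness theorem for scalar priors. For a fixed filter bank, the largest well-posed class closed under multiplication by scalar densities consists of the priors with $\Psi^{[k]}=\phi M$. For all filter banks at once, the largest well-posed convex class containing the scalar priors is the cone defined by (3).

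These results do not classify all individually well-posed priors. Example 14 shows that the set of priors well-posed for every filter bank is not convex. Our constructions also use complex data, as the formulation in Zhu (2017) allows, and we have not treated the problem restricted to real coefficients.
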